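\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{\textbf{A Short Convergence Proof for the Split Variational Inequality Algorithm}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the weak convergence theorem of Censor, Gibali and
Reich for the Split Variational Inequality Problem (SVIP) in Hilbert space,
over its whole range of parameters. One inequality for the residual of a
variational inequality shows both that the iterates are Fej\'{e}r-monotone and
that their weak cluster points are solutions. No result of fixed point theory
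is assumed. With other constants, the same lines cover the later variant due
to Moudafi and allow larger step sizes.
\end{abstract}

\section{Introduction}

This paper concerns the \textit{Split Variational Inequality Problem} (SVIP)
of Censor, Gibali and Reich \cite{CGR}. For a nonempty, closed and convex set
$D$ in a real Hilbert space $H$ and an operator $h:H\rightarrow H$, write
\begin{equation}
SOL(D,h):=\{x\in D\mid\langle h(x),y-x\rangle\geq0\text{ for all }y\in D\}.
\end{equation}
The data of the SVIP are two such pairs, $(C,f)$ in a space $H_{1}$ and
$(Q,g)$ in a space $H_{2}$, linked by a bounded linear operator
$A:H_{1}\rightarrow H_{2}$. The task is to find a point of
\begin{equation}
\Gamma:=\{z\in SOL(C,f)\mid Az\in SOL(Q,g)\}.
\end{equation}
When $f$ and $g$ vanish, this is the split feasibility problem of Censor and
Elfving \cite{CE}.

The main result of \cite{CGR}, Theorem 6.3 there, says that an extension of
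Byrne's CQ-algorithm \cite{Byrne} converges weakly to a point of $\Gamma$.
Besides the original proof, two routes to it are known. One uses averaged
operators \cite{Moudafi} and does not reach the endpoint of the parameter
range. The other uses split common fixed point theory
\cite{CS,WX,CW,Cegielski}. All three first place the operators of the
algorithm in suitable classes and then draw on theorems about those classes.

We omit that layer. Written in terms of the residuals of the two variational
inequalities, one step of the algorithm is an equality between two vectors.
Squaring it shows that both residuals tend to zero, and the inequality used
for this purpose also identifies the weak cluster points. The individual
ingredients are classical; our contribution is the shorter path through them.

Section \ref{sec:prelim} contains the residual inequality. Section
\ref{sec:main} contains the algorithm and the convergence proof, and earlier
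proofs are compared with it after Theorem \ref{th:main}. Two applications
follow in Section \ref{sec:appl}.

\section{Preliminaries\label{sec:prelim}}

The symbols $\rightarrow$ and $\rightharpoonup$ stand for strong and weak
convergence, and a \textit{weak cluster point} is the weak limit of a
subsequence. We rely on two basic facts about a real Hilbert space $H$. First,
every bounded sequence has a weak cluster point, and therefore converges
weakly if it has only one. Second, the metric projection $P_{D}(v)$ of $v\in
H$ onto a nonempty, closed and convex set $D$ is the only point $\bar{v}\in D$
for which
\begin{equation}
\langle v-\bar{v},\bar{v}-y\rangle\geq0\text{ for all }y\in D. \label{eq:proj}
\end{equation}

Fix $\lambda>0$ and $h:H\rightarrow H$. The \textit{residual} of the pair
$(D,h)$ is
\begin{equation}
R(x):=x-P_{D}(x-\lambda h(x)).
\end{equation}
By (\ref{eq:proj}) with $v=x-\lambda h(x)$, the zeros of $R$ are exactly the
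points of $SOL(D,h)$, and
\begin{equation}
\langle R(x)-\lambda h(x),\,x-R(x)-y\rangle\geq0\text{ for all }x\in H,\ y\in
D. \label{eq:res}
\end{equation}

For $\alpha>0$, we call $h$ \textit{$\alpha$-inverse strongly monotone}
($\alpha$-ISM) if
\begin{equation}
\langle h(x)-h(x^{\prime}),x-x^{\prime}\rangle\geq\alpha\Vert
h(x)-h(x^{\prime})\Vert^{2}\text{ for all }x,x^{\prime}\in H.
\end{equation}
The residual inherits an inequality of the same kind. This is known (see,
e.g., Zhao and Li \cite{ZL} for Euclidean space), and we include the proof.

\begin{lemma}
\label{lem:res}If $h$ is $\alpha$-ISM, then for all $x,x^{\prime}\in H$,
\begin{equation}
\langle R(x)-R(x^{\prime}),x-x^{\prime}\rangle\geq\Bigl(1-\frac{\lambda
}{4\alpha}\Bigr)\Vert R(x)-R(x^{\prime})\Vert^{2}. \label{eq:general}
\end{equation}
In particular, if $\lambda\leq2\alpha$, then
\begin{equation}
\Vert R(x)-R(x^{\prime})\Vert^{2}\leq2\langle R(x)-R(x^{\prime}),x-x^{\prime
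}\rangle. \label{eq:key}
\end{equation}
\end{lemma}

\begin{proof}
Put $d:=x-x^{\prime}$, $e:=R(x)-R(x^{\prime})$ and $w:=h(x)-h(x^{\prime})$.
Adding (\ref{eq:res}) at $x$ with $y=x^{\prime}-R(x^{\prime})$ to
(\ref{eq:res}) at $x^{\prime}$ with $y=x-R(x)$ gives $\langle e-\lambda
w,d-e\rangle\geq0$. Since $\langle w,d\rangle\geq\alpha\Vert w\Vert^{2}$,
\[
\langle e,d\rangle\geq\Vert e\Vert^{2}-\lambda\langle w,e\rangle+\lambda
\alpha\Vert w\Vert^{2}=\Bigl(1-\frac{\lambda}{4\alpha}\Bigr)\Vert e\Vert
^{2}+\lambda\alpha\Bigl\Vert w-\frac{e}{2\alpha}\Bigr\Vert^{2},
\]
and the last term is nonnegative.
\end{proof}

\section{Solving the split variational inequality problem by means of
residuals\label{sec:main}}

Let $U:=P_{C}(I-\lambda f)$ and $T:=P_{Q}(I-\lambda g)$. Let $A^{\ast}$ be the
adjoint of $A$ and $L$ the spectral radius of $A^{\ast}A$, so that $L=\Vert
A^{\ast}\Vert^{2}$. The method under study is \cite[Algorithm 6.1]{CGR}.

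\begin{algorithm}
\label{alg}$\left.{}\right.$

\textbf{Initialization:} Fix $\lambda>0$, $\gamma>0$ and any $x^{0}\in H_{1}$.

\textbf{Iterative step:} For $k\geq0$, set
\begin{equation}
x^{k+1}=U\bigl(x^{k}+\gamma A^{\ast}(T-I)(Ax^{k})\bigr).
\end{equation}
\end{algorithm}

The hypotheses of \cite[Theorem 6.3]{CGR} are the next three conditions.

\begin{condition}
\label{c:ism}$f$ is $\alpha_{1}$-ISM on $H_{1}$, $g$ is $\alpha_{2}$-ISM on
$H_{2}$, and $\Gamma\neq\emptyset$.
\end{condition}

\begin{condition}
\label{c:step}$\lambda\leq2\min\{\alpha_{1},\alpha_{2}\}$ and $\gamma L<1$.
\end{condition}

\begin{condition}
\label{c:extra}$\langle f(x),U(x)-z\rangle\geq0$ for all $x\in H_{1}$ and
$z\in SOL(C,f)$.
\end{condition}

Denote the two residuals by $F:=I-U$ and $G:=I-T$. Thus $z\in\Gamma$ if and
only if $F(z)=0$ and $G(Az)=0$, and the iterative step reads
\begin{equation}
r^{k}:=G(Ax^{k}),\quad u^{k}:=x^{k}-\gamma A^{\ast}r^{k},\quad s^{k}%
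:=F(u^{k}),\quad x^{k+1}=u^{k}-s^{k}. \label{eq:step}
\end{equation}

\begin{lemma}
\label{lem:fejer}Under Conditions \ref{c:ism}--\ref{c:extra}, for all
$z\in\Gamma$ and $k\geq0$,
\begin{equation}
\Vert x^{k+1}-z\Vert^{2}+\Vert s^{k}\Vert^{2}+\gamma(1-\gamma L)\Vert
r^{k}\Vert^{2}\leq\Vert x^{k}-z\Vert^{2}. \label{eq:fejer}
\end{equation}
\end{lemma}

\begin{proof}
By (\ref{eq:step}), $(x^{k+1}-z)+s^{k}=(x^{k}-z)-\gamma A^{\ast}r^{k}$. Taking
squared norms and using $\Vert A^{\ast}r^{k}\Vert^{2}\leq L\Vert r^{k}%
\Vert^{2}$, we get
\begin{multline}
\Vert x^{k+1}-z\Vert^{2}+\Vert s^{k}\Vert^{2}+2\langle s^{k},x^{k+1}-z\rangle\\
\leq\Vert x^{k}-z\Vert^{2}+\gamma^{2}L\Vert r^{k}\Vert^{2}-2\gamma\langle
r^{k},Ax^{k}-Az\rangle. \label{eq:square}
\end{multline}
On the left, $\langle s^{k},x^{k+1}-z\rangle\geq\lambda\langle f(u^{k}%
),x^{k+1}-z\rangle\geq0$ by (\ref{eq:res}) and Condition \ref{c:extra}, both
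taken at $x=u^{k}$. On the right, $2\langle r^{k},Ax^{k}-Az\rangle\geq\Vert
r^{k}\Vert^{2}$ by (\ref{eq:key}), because $G(Az)=0$.
\end{proof}

\begin{theorem}
\label{th:main}\textrm{\textup{\cite[Theorem 6.3]{CGR}}} Under Conditions
\ref{c:ism}--\ref{c:extra}, every sequence $\{x^{k}\}_{k=0}^{\infty}$ produced
by Algorithm \ref{alg} converges weakly to a point of $\Gamma$.
\end{theorem}

\begin{proof}
By (\ref{eq:fejer}), $\Vert x^{k}-z\Vert$ decreases to a limit for each
$z\in\Gamma$. As $\Gamma\neq\emptyset$, the iterates are bounded, and
(\ref{eq:fejer}) forces $s^{k}\rightarrow0$ and $r^{k}\rightarrow0$.

Let $x^{k}\rightharpoonup p$ along a subsequence. Along it we also have
$u^{k}\rightharpoonup p$ and $Ax^{k}\rightharpoonup Ap$, so (\ref{eq:key})
gives
\begin{equation}
\begin{aligned}
\Vert s^{k}-F(p)\Vert^{2} & \leq2\langle s^{k}-F(p),u^{k}-p\rangle\rightarrow0,\\
\Vert r^{k}-G(Ap)\Vert^{2} & \leq2\langle r^{k}-G(Ap),Ax^{k}-Ap\rangle\rightarrow0,
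\end{aligned}
\label{eq:limit}
\end{equation}
since each inner product pairs a strongly convergent sequence with a bounded,
weakly null one. Hence $F(p)=0$ and $G(Ap)=0$, that is, $p\in\Gamma$.

If $q$ is also a weak cluster point, then $q\in\Gamma$ as well, and so
\[
2\langle x^{k},p-q\rangle=\Vert x^{k}-q\Vert^{2}-\Vert x^{k}-p\Vert^{2}+\Vert
p\Vert^{2}-\Vert q\Vert^{2}
\]
converges. Computing its limit along the two subsequences yields $\langle
p,p-q\rangle=\langle q,p-q\rangle$. Thus $q=p$, and $x^{k}\rightharpoonup p$.
\end{proof}

\begin{remark}
The interval for $\lambda$ is written with the endpoint $0$ in \cite[Theorem
6.3]{CGR}, but the algorithm there requires $\lambda>0$, so no case has been
lost. The requirement is necessary: if $\lambda=0$, $C=H_{1}$, $Q=H_{2}$,
$f=I$ and $g=0$, then the iterates never move, whereas $\Gamma=\{0\}$.
\end{remark}

We now compare this argument with the earlier ones and record what it owes to
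them.

The proof in \cite{CGR} shows that $U$ and $T$ are nonexpansive and that $U$
is firmly quasi-nonexpansive, and it quotes an inequality of Crombez and the
Demiclosedness Principle. Its Fej\'{e}r estimate \cite[Lemma 6.2]{CGR} is
(\ref{eq:fejer}) without the term $\Vert s^{k}\Vert^{2}$. The missing
information is then recovered by contradiction, through a sub-subsequence and
an interlaced sequence. That part of the proof has no counterpart here. Our
use of Condition \ref{c:extra} is the one in \cite[Lemma 3.10(ii)]{CGR}.

Moudafi \cite{Moudafi} shows that the iteration operator is averaged, that is,
of the form $(1-t)I+tN$ with $N$ nonexpansive and $0<t<1$. He identifies its
fixed points and applies the Krasnosel'ski\u{\i}--Mann theorem; see also
\cite{BCGR}. This treats monotone inclusions too and dispenses with Condition
\ref{c:extra}, but it needs $\lambda<2\min\{\alpha_{1},\alpha_{2}\}$. Under
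the hypotheses of Theorem \ref{th:main} the iteration operator need not be
averaged. For example, take $H_{1}=H_{2}=C=Q=\mathbb{R}$, $A=I$, $g=0$,
$\lambda=1$, $\gamma=1/2$ and
\begin{equation}
f(x)=x-\max\{0,1-|x-2|\}.
\end{equation}
The slopes of $f$ lie in $[0,2]$, so $f$ is $\frac{1}{2}$-ISM. Also
$\Gamma=SOL(C,f)=\{0\}$ and $f(x)U(x)\geq0$, so all three conditions hold. The
iteration operator is $U$, which has slope $-1$ on $[2,3]$, while the slopes
of $(1-t)I+tN$ are at least $1-2t>-1$.

The full theorem can be deduced from the theory of the split common fixed
point problem, begun by Censor and Segal \cite{CS} and developed by Wang and Xu
\cite{WX}, Cegielski \cite{Cegielski} and Cegielski, Reich and Zalas
\cite{CRZ}. One applies it to $U$ and $(I+T)/2$ with step size $2\gamma$. The
argument closest to ours is that of Cui and Wang \cite[Theorem 3.3]{CW}, who,
for a different step size rule, already keep both residuals in the Fej\'{e}r
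estimate. These results assume quasi-nonexpansiveness properties and
demiclosedness. To apply them to the SVIP, one still has to prove that $U$ and
$T$ are nonexpansive, convert this into the property required of $T$, and
invoke the Demiclosedness Principle. Lemma \ref{lem:res} replaces all three
steps. Although (\ref{eq:key}) is equivalent to the nonexpansiveness of $I-R$,
it comes directly from (\ref{eq:proj}), and it is the form needed in both
(\ref{eq:square}) and (\ref{eq:limit}). Since each residual is tested where
the algorithm evaluates it, we also need none of the results of
\cite{Cegielski,CRZ} that carry fixed point sets and demiclosedness through
$A$ and through compositions.

Finally, the passage to the limit in (\ref{eq:limit}) is a form of the
monotonicity argument for demiclosedness that goes back to Browder
\cite{Browder}, and the last paragraph of the proof is the classical argument
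of Opial \cite{Opial}.

\section{Applications\label{sec:appl}}

Nothing in this section is needed for Theorem \ref{th:main}.

\subsection{Other parameter ranges}

Keeping the constant in (\ref{eq:general}) lets one proof serve for Theorem
\ref{th:main} and for the SVIP case of Moudafi's theorem. The bound $4\alpha$
that appears is familiar from relaxed forward-backward splitting; see, e.g.,
\cite{Giselsson}.

\begin{theorem}
\label{th:wide}Let Condition \ref{c:ism} hold and let $\gamma L+\lambda
/(2\alpha_{2})<2$. Suppose that either (i) $\lambda<4\alpha_{1}$ and Condition
\ref{c:extra} holds, or (ii) $\lambda<2\alpha_{1}$. Then every sequence
produced by Algorithm \ref{alg} converges weakly to a point of $\Gamma$.
\end{theorem}

\begin{proof}
The numbers $c_{i}:=1-\lambda/(4\alpha_{i})$, $i=1,2$, are positive. In
(\ref{eq:square}) use $\langle r^{k},Ax^{k}-Az\rangle\geq c_{2}\Vert
r^{k}\Vert^{2}$, from (\ref{eq:general}). The coefficient of $\Vert r^{k}%
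\Vert^{2}$ in (\ref{eq:fejer}) becomes $\gamma(2c_{2}-\gamma L)>0$. That of
$\Vert s^{k}\Vert^{2}$ is unchanged in case (i). In case (ii) it becomes
$2c_{1}-1>0$, because (\ref{eq:general}) gives
\[
\langle s^{k},x^{k+1}-z\rangle=\langle s^{k},u^{k}-z\rangle-\Vert s^{k}%
\Vert^{2}\geq(c_{1}-1)\Vert s^{k}\Vert^{2}.
\]
The proof of Theorem \ref{th:main} now applies, with the two factors $2$ in
(\ref{eq:limit}) replaced by $1/c_{1}$ and $1/c_{2}$.
\end{proof}

If $f$ and $g$ vanish, then $\alpha_{1}$ and $\alpha_{2}$ may be taken
arbitrarily large, and we recover the convergence of the CQ-algorithm in its
usual range $0<\gamma<2/L$.

\subsection{The Krasnosel'ski\u{\i}--Mann iteration}

Let $N:H\rightarrow H$ be nonexpansive and have a fixed point. Take
$H_{1}=H_{2}=C=Q=H$, $A=I$, $f=0$, $g=I-N$ and $\lambda=1$. Expanding $\Vert
N(x)-N(x^{\prime})\Vert^{2}\leq\Vert x-x^{\prime}\Vert^{2}$ shows that $g$ is
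$\frac{1}{2}$-ISM. Theorem \ref{th:main} then says that, for $0<\gamma<1$, the
iterates
\begin{equation}
x^{k+1}=(1-\gamma)x^{k}+\gamma N(x^{k})
\end{equation}
converge weakly to a fixed point of $N$. So the theorem that the averaged
operator approach quotes in its final step is itself a special case of what is
proved in Section \ref{sec:main}.

\begin{thebibliography}{99}

\bibitem{Browder}F. E. Browder, Fixed-point theorems for noncompact mappings
in Hilbert space, \textit{Proc. Nat. Acad. Sci. USA} \textbf{53} (1965),
1272--1276.

\bibitem{Byrne}C. Byrne, Iterative oblique projection onto convex sets and the
split feasibility problem, \textit{Inverse Problems} \textbf{18} (2002),
441--453.

\bibitem{BCGR}C. Byrne, Y. Censor, A. Gibali and S. Reich, The split common
null point problem, \textit{J. Nonlinear Convex Anal.} \textbf{13} (2012),
759--775.

\bibitem{Cegielski}A. Cegielski, Landweber-type operator and its properties,
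arXiv:1411.1904.

\bibitem{CRZ}A. Cegielski, S. Reich and R. Zalas, Weak, strong and linear
convergence of the CQ-method via the regularity of Landweber operators,
arXiv:1812.07450.

\bibitem{CE}Y. Censor and T. Elfving, A multiprojection algorithm using
Bregman projections in a product space, \textit{Numer. Algorithms} \textbf{8}
(1994), 221--239.

\bibitem{CGR}Y. Censor, A. Gibali and S. Reich, Algorithms for the split
variational inequality problem, \textit{Numer. Algorithms} \textbf{59} (2012),
301--323; arXiv:1009.3780.

\bibitem{CS}Y. Censor and A. Segal, The split common fixed point problem for
directed operators, \textit{J. Convex Anal.} \textbf{16} (2009), 587--600.

\bibitem{CW}H. Cui and F. Wang, Iterative methods for the split common fixed
point problem in Hilbert spaces, \textit{Fixed Point Theory Appl.}
\textbf{2014} (2014), Article 78.

\bibitem{Giselsson}P. Giselsson, Nonlinear forward-backward splitting with
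projection correction, arXiv:1908.07449.

\bibitem{Moudafi}A. Moudafi, Split monotone variational inclusions,
\textit{J. Optim. Theory Appl.} \textbf{150} (2011), 275--283.

\bibitem{Opial}Z. Opial, Weak convergence of the sequence of successive
approximations for nonexpansive mappings, \textit{Bull. Amer. Math. Soc.}
\textbf{73} (1967), 591--597.

\bibitem{WX}F. Wang and H.-K. Xu, Cyclic algorithms for split feasibility
problems in Hilbert spaces, \textit{Nonlinear Anal.} \textbf{74} (2011),
4105--4111.

\bibitem{ZL}Y.-B. Zhao and D. Li, Monotonicity of fixed point and normal
mappings associated with variational inequality and its application,
\textit{SIAM J. Optim.} \textbf{11} (2001), 962--973.

\end{thebibliography}

\end{document}
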